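# With Boundedly Many Monitors, the Katz Rank Condition on Large Undirected Networks Can Hold for All Positive Weights against Thirteen Attack Nodes but Not Fourteen

Claude

*Autonomous unpublished manuscript*

**Abstract.** Katz centrality-based security allocation in positive networks rests on a rank condition: every nonzero constant attack on the attack nodes, with entries of either sign, must leave a steady-state trace at some monitor. This condition depends on the edge weights. This paper asks whether a number of monitors that does not grow with the network can enforce it for all positive weights at once. For connected undirected topologies, the answer changes between thirteen and fourteen attack nodes. We (i) characterize, on any strongly connected digraph, the attack sets that violate the condition for some positive weights; (ii) construct arbitrarily large undirected topologies on which a fixed, very large, number of monitors enforces it for all positive weights and all sets of thirteen attack nodes; and (iii) prove that every connected undirected topology that is large enough relative to its number of monitors has symmetric positive weights and fourteen attack nodes that violate it. The last result uses graph minor theory. On dense Erdős–Rényi digraphs with unfavorable weights, two attack nodes are enough with high probability, even when a small fixed fraction of the nodes is monitored.

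## I. Introduction

Transport, water, and consensus networks are commonly modeled as positive systems in which each node follows a weighted average of its neighbors. An adversary who falsifies the values broadcast by a few nodes can displace the whole network, while the operator can usually afford to watch only a few states. The operator typically knows which nodes are linked. The strengths of the links are less certain, and they may change after the monitors are installed.

Monitor allocation against stealthy attacks has been studied through dominating sets [2] and mixed-integer semidefinite programming [3]. Nguyen, Anand, and Teixeira [1] introduced a semidefinite program (SDP), built from the Katz centrality matrix, whose size does not depend on the network size. For attack nodes with independent effects and no energy bound, they show that this SDP is finite exactly when a rank condition holds. Their allocation algorithm adds monitors until the condition holds for every admissible attack set. The resulting certificate applies to one weight matrix.

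Two established approaches remove the dependence on weights. Generic analysis relates detectability to disjoint paths and cuts [4], [5], but excludes an exceptional set of weights. Strong structural analysis allows no exceptions [6], [7], but its zero forcing criteria do not exploit the maximum principle of a stable positive network. The closest geometric precedents concern convex embeddings, in which each free node is a weighted average of its neighbors. Connectivity gives general position for generic weights [9]. Planarity prevents nodes from coinciding, and for triangulations it does so for all positive weights [10], [11]. To our knowledge, it has not been asked how many attack nodes a bounded monitor set can cover for all positive weights as the network grows.

In this paper, we answer that question for undirected networks. The contributions are as follows.

- On any strongly connected digraph, we describe by sign patterns the attack sets that violate the rank condition for some positive weights (Theorem 1).
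- We construct arbitrarily large undirected topologies on which a fixed number of monitors enforces the condition for all positive weights and any thirteen attack nodes. The monitors may themselves be attacked (Theorem 2).
- We show that no family of connected undirected topologies achieves this for fourteen attack nodes, even if weights are symmetric and monitors cannot be attacked (Theorem 3).

The proof of Theorem 1 adapts the row-by-row reasoning used for sign-solvable systems [8]. The proof of Theorem 3 relies on the structure theorem of Thilikos and Wiederrecht [12] and on the two paths theorem [13], [14]. It also adapts an induction of Marx, Seymour, and Wollan [15], the analysis of long linked decompositions in [16], [17], and the token moves of [18].

Section II states the problem. Section III gives the sign characterization, and Section IV establishes the threshold. Section V treats Erdős–Rényi networks, and Section VI concludes.

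**Notation:** The vector $e_i$ is the $i$-th unit vector, and $E_S$ is the matrix with columns $e_i$, $i\in S$. In an undirected graph, a node set is *connected* if it is nonempty and induces a connected subgraph. The set of nodes outside $U$ with a neighbor in $U$ is $\partial U$, and $\bar U=U\cup\partial U$. Disjoint paths share no node.

## II. Problem Formulation

This section recalls the model and the rank condition of [1], and then states two problems.

### A. Positive networks under attacks

A *topology* is a strongly connected loopless digraph $\mathcal G=(\mathcal V,\mathcal E)$ with $N\ge2$ nodes. It is *undirected* if every edge has its reverse.

A *weighting* consists of gains $\theta_i>0$ and a matrix $A$ with $A_{ij}>0$ if there is an edge from $j$ to $i$, and $A_{ij}=0$ otherwise. It is *symmetric* if $A=A^\top$. Let $D$ be the diagonal matrix with $D_{ii}=\theta_i+\sum_jA_{ij}$, and let $L=D-A$. The attacked network is

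$$\dot x(t)=-Lx(t)+A\zeta(t),\qquad x(0)=0. \tag{1}$$

Here $\zeta(t)\in\mathbb R^N$ vanishes outside the attack set $\mathcal A$. The defender observes $x_m$ for $m$ in a nonempty monitor set $\mathcal M$, with alarm thresholds $\delta_m>0$. The performance loss is $\|Wx\|_{\mathcal L_2}^2$, where $W$ is a positive diagonal matrix.

### B. The Katz rank condition

The Katz matrix is $K=\sum_{k\ge1}(D^{-1}A)^k=L^{-1}A$. With no bound on the attack energy, the SDP of [1] is

$$\Gamma(\mathcal M,\mathcal A)=\inf_{\gamma\ge0}\Big\{\sum_{m\in\mathcal M}\gamma_m\delta_m^2\ :\ E_{\mathcal A}^\top K^\top\Big(W^2-\sum_{m\in\mathcal M}\gamma_me_me_m^\top\Big)KE_{\mathcal A}\preceq0\Big\}.$$

It is finite whenever

$$\operatorname{rank}\big(E_{\mathcal M}^\top KE_{\mathcal A}\big)=|\mathcal A|, \tag{2}$$

and the converse holds if $AE_{\mathcal A}$ has independent columns [1, Theorem 2].

**Remark 1 (Meaning of the condition).** Condition (2) fails exactly when some constant $\zeta^0\ne0$ supported on $\mathcal A$ has a steady state $x^0=K\zeta^0$ that vanishes on $\mathcal M$. If $x^0\ne0$, then $\Gamma=\infty$.

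In that case, take a smooth bump $f$ supported in $(0,1)$ and apply $\zeta(t)=f(t/\tau)\zeta^0$. The error $x-f(t/\tau)x^0$ is the response of a stable system to $-\tau^{-1}f'(t/\tau)x^0$. The monitor energies are therefore $O(1/\tau)$, while the loss grows like $\tau$.

Since $K$ is entrywise positive, $\zeta^0$ has entries of both signs. Thus (2), and this paper, concern slow attacks of either sign. We make no claim about fast attacks or about attacks restricted to be nonnegative.

### C. Defender model

The defender chooses the monitors knowing only the topology.

**Definition 1 (Robust monitor set).** A set $\mathcal M$ is *$\alpha$-robust* if (2) holds for every weighting and every $\mathcal A\subseteq\mathcal V$ with $|\mathcal A|\le\alpha$.

**Problem 1 (Weight-independent assessment).** Characterize, in terms of the topology, the pairs $(\mathcal M,\mathcal A)$ that satisfy (2) for every weighting.

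**Problem 2 (Size-independent allocation).** For which $\alpha$ do there exist a budget $\beta$ and arbitrarily large undirected topologies with $\alpha$-robust monitor sets of size at most $\beta$?

## III. Weight-Independent Security Assessment

This section solves Problem 1 by following the signs of the broadcast values $u=x+\zeta$.

**Definition 2 (Signing).** A *signing* is a nonzero vector $s\in\{-1,0,1\}^N$. A node is *one-sided* if exactly one of the values $+1,-1$ occurs among its in-neighbors. A one-sided node of sign $0$ is *exposed*. The signing is *silent* if no monitor is one-sided. A set $\mathcal A$ *sustains* $s$ if:

- **S1)** $\mathcal A$ contains every exposed node and every monitor of nonzero sign;
- **S2)** every node of nonzero sign is reached from $\mathcal A$ by a directed path, possibly of length zero, on which $s$ is constant.

**Theorem 1 (Sign characterization).** Condition (2) fails for some weighting if and only if $\mathcal A$ sustains a silent signing. If $\mathcal G$ is undirected and the signing vanishes on $\mathcal M$, the weighting can be taken symmetric.

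*Proof.* With $u=x+\zeta$, the relation $x=K\zeta$ is equivalent to

$$Dx=Au. \tag{3}$$

Suppose that $\zeta\ne0$ is supported on $\mathcal A$ and that $x=K\zeta$ vanishes on $\mathcal M$. Then $u\ne0$ by (3). Let $s=\operatorname{sign}u$. Every one-sided node has $x_i\neq0$, so $s$ is silent. Each node listed in S1 has $u_i\ne x_i$, so it belongs to $\mathcal A$.

If S2 fails at some positive node, choose such a node $i$ with $u_i$ largest. Then $i\notin\mathcal A$, so $x_i=u_i$. S2 also fails at each positive in-neighbor of $i$. Hence $D_{ii}u_i=(Au)_i\le(D_{ii}-\theta_i)u_i$, which is impossible. Negative nodes are treated in the same way.

Conversely, let $\mathcal A$ sustain a silent signing $s$. If $s_i=0$, put $u_i=0$. Otherwise put $u_i=s_i2^{-\rho_i}$, where $\rho_i$ is the length of a shortest path as in S2. Start with all weights and gains equal to one, and modify them in two steps.

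1. Let $i$ be a monitor, or a node outside $\mathcal A$ with $s_i=0$. It is not one-sided. Rescale the weights from its positive in-neighbors, if it has any, so that $(Au)_i=0$.
2. Treat the nodes $i\notin\mathcal A$ with $s_i\ne0$ in order of decreasing $\rho_i$. None is a monitor, and each has an in-neighbor $j$ with $u_j=2u_i$. Increase $A_{ij}$ until $\sum_kA_{ik}(u_k-u_i)/u_i$ is positive, and let $\theta_i$ be this number. Then $(Au)_i=D_{ii}u_i$.

Now $x=D^{-1}Au$ vanishes on $\mathcal M$ and equals $u$ outside $\mathcal A$. So $\zeta=u-x$ is supported on $\mathcal A$, and $x=K\zeta$. Moreover $\zeta\neq0$, since otherwise $Lu=0$.

Finally, suppose that $\mathcal G$ is undirected and $s$ vanishes on $\mathcal M$. Apply each modification to both $A_{ij}$ and $A_{ji}$. Whenever node $i$ modifies this pair, node $j$ is treated later or not at all. No equation obtained earlier is disturbed. ∎

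In an undirected topology, call each component of $\{s=1\}$ or of $\{s=-1\}$ a *domain*. Then S2 says that $\mathcal A$ meets every domain. The adversary needs one attack node for each domain and one for each exposed node.

## IV. Size-Independent Security Allocation

This section solves Problem 2. We first give the construction and then show that it cannot be improved.

### A. Thirteen attack nodes can be covered

The construction uses planarity to confine an attack to small clusters, each of which needs seven attack nodes. Additional monitors force the adversary to use two clusters.

**Theorem 2 (Thirteen attack nodes).** There are arbitrarily large undirected topologies with a 13-robust monitor set of size $1{,}131{,}200$.

*Proof.* Let $n\ge200$. Take the triangulated cylinder with nodes $(\xi,\eta)\in\mathbb Z_{200}\times\{1,\dots,n\}$, where two nodes are adjacent if they differ by $\pm(1,0)$, $\pm(0,1)$, or $\pm(1,-1)$. Give $(\xi,\eta)$ the color $(\xi,\xi+\eta)\in\mathbb Z_{200}^2$.

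Let $\mathcal F$ consist of the $40{,}000$ color classes and the $400$ singletons in the end rings $\eta=1$ and $\eta=n$. For each $F\in\mathcal F$, add 14 *listeners*, each adjacent to all nodes of $F$. Attach to each listener a new leaf, its *guard*. Let $\mathcal M$ consist of the listeners and guards, so that $|\mathcal M|=28\cdot40{,}400$.

Suppose that a set $\mathcal A$ with $|\mathcal A|\le13$ sustains a silent signing $s$. We derive a contradiction in four steps.

(I) No guard is one-sided, so every listener has sign $0$. By S1, at most 13 guards have nonzero sign. Each $F$ therefore has a listener whose guard has sign $0$. That listener is not one-sided, so

$$\text{each }F\in\mathcal F\text{ contains both nonzero signs or neither.} \tag{4}$$

In particular, $s$ vanishes on the end rings. It does not vanish on the whole cylinder, because a nonzero guard would then make its listener one-sided.

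Let the cylinder contain $p$ positive domains, $q$ negative domains, and $e$ exposed nodes. Since listeners have sign $0$, these notions can be computed within the cylinder. By S1 and S2,

$$p+q+e\le13. \tag{5}$$

From now on, *support* means the set of cylinder nodes of nonzero sign.

(II) The 200 lines $\xi=\text{const}$ are disjoint paths starting in the first ring. For each line that meets the support, take its initial segment preceding the first nonzero node. The last node of this segment is either exposed or adjacent to both a positive and a negative domain.

No three segments are adjacent to the same two domains. Otherwise, adding a node joined to the whole first ring would produce a $K_{3,3}$ minor in a planar graph. Hence at most $e+2pq\le84$ of these lines meet the support. The same holds for the lines $\xi+\eta=\text{const}$.

(III) Link two nodes of the support if their distance in the cylinder is at most two, and call the resulting components *clusters*. Lift $s$ periodically to $\mathbb Z^2$, with zeros outside the rows of the cylinder. Each cluster $S$ is the projection of a cluster $\tilde S$ of the lift.

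Successive values of $\xi$ on $\tilde S$ differ by at most two. If there were 85 values, then 85 successive ones would span at most $168<200$. They would be distinct modulo 200, contrary to (II). So $\xi$ spans at most 166 on $\tilde S$, and likewise for $\xi+\eta$. Thus $\tilde S$ is finite and the nodes of $S$ have distinct colors. By (4), there are at least two clusters.

(IV) Draw the lift with equilateral triangles. For each of the six edge directions $d$, choose $v\in\tilde S$ maximizing $\langle v,d\rangle$. The node $v+d$ and all its neighbors other than $v$ have a larger inner product with $d$, and they lie within distance two of $v$. They therefore have sign $0$.

So the projection of $v+d$ is exposed, and its only nonzero neighbor lies in $S$, in direction $-d$. These exposed nodes are distinct for distinct pairs $(S,d)$. Each cluster also contains a domain. Hence $p+q+e\ge2\cdot7$, contradicting (5). Theorem 1 completes the proof. ∎

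We have not tried to reduce the number of monitors.

### B. Fourteen attack nodes cannot be covered

Let $\mathcal G$ be undirected. Call a signing *cheap* if it is silent, vanishes on $\mathcal M$, has one domain of each sign, and has at most 12 exposed nodes. A cheap signing is sustained by at most 14 unmonitored nodes. The next three lemmas are the tools for finding one.

For $Z\supseteq\mathcal M$, a *$Z$-cell* is a connected set $U\subseteq\mathcal V\setminus Z$ with $|\partial U\setminus Z|\le6$.

**Lemma 1 (Cells).** If there are more than $2^{|Z|}$ disjoint $Z$-cells, then a cheap signing exists.

*Proof.* Two of the cells have the same neighbors in $Z$. Give them opposite signs, and give all other nodes sign $0$. No node of $Z$ is one-sided, and at most 12 other nodes are exposed. ∎

A *fork with feet $X$* consists of disjoint connected sets $V_+$, $V_-$, and $\Lambda_f\ni f$ for $f\in X$, such that each *leg* $\Lambda_f$ is adjacent to both $V_+$ and $V_-$. In other words, it is a $K_{2,|X|}$ minor rooted at $X$.

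**Lemma 2 (Forks).** Let $R,X,Y$ be disjoint node sets with $\partial R\subseteq X\cup Y$, $(R\cup Y)\cap\mathcal M=\emptyset$, and $|Y|\le12$. If $\mathcal G[R\cup X]$ contains a fork with feet $X$, then a cheap signing exists.

*Proof.* Choose the fork with smallest total leg size and, subject to that, with $V_+\cup V_-$ largest. Give $V_\pm\subseteq R$ the sign $\pm1$, and all other nodes sign $0$. By maximality, every exposed node lies in $Y$ or in a leg.

Suppose that $v\in\Lambda_f$ is exposed, say adjacent to $V_+$ only. Take $v'\in\Lambda_f$ adjacent to $V_-$, and a minimal tree in $\Lambda_f$ containing $f,v,v'$. One of $v,v'$ is a leaf of this tree other than $f$. Move that leaf to $V_+$ or $V_-$, respectively. The rest of the tree is a smaller leg, a contradiction. So all exposed nodes lie in $Y$. ∎

Forks can be built in long repetitive subgraphs of the following kind.

**Definition 3 (Strip).** A *strip with $n$ stages* consists of the following pairwise disjoint objects:

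- paths called *tracks*, indexed by the nodes of a connected graph $T$, each divided from left to right into $n$ segments of at least one edge;
- single nodes called *hubs*;
- node sets $O_1,\dots,O_n$.

A *connector* in stage $j$ is a path whose interior lies in $O_j$. In every stage $j$, connectors must join the $j$-th segments of any two tracks that are adjacent in $T$. They must also join each hub to the $j$-th segment of a track that depends only on the hub.

A *gate* is a connected set $F$ of nodes of $T$ with one of two properties:

- **G1)** some node of $F$ has three neighbors in $F$;
- **G2)** there are distinct $a,b\in F$ that admit a *swap* in every stage.

A swap in stage $j$ is a pair of disjoint paths within $O_j$ and the $j$-th segments of the tracks in $F$. One runs from the left end of segment $a$ to the right end of segment $b$, and the other from the left end of $b$ to the right end of $a$.

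**Lemma 3 (Sweeping).** Suppose that a strip has a gate $F$, and that $n$ is large enough in terms of the numbers of tracks and hubs. Then the strip contains a fork whose feet are the hubs and both ends of every track outside $F$. This fork avoids the ends of the tracks in $F$.

*Proof.* We trace $V_+$ and $V_-$ with two tokens that travel from left to right on distinct *free* tracks. Initially the free tracks are those in $F$. They will always form a connected set containing $F$. The tokens start after the first stage and stop before the last. In a stage, at most one action is taken:

- *Move:* a token crosses a connector to an unoccupied free track.
- *Touch:* the interior of a connector from a token's track to a hub or a non-free track is added to that token's set.
- *Swap:* under G2, tokens on $a$ and $b$ exchange tracks.

Each action is followed by an idle stage, in which both tokens follow their tracks. This keeps the two traced sets disjoint.

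The transpositions along the edges of a connected graph generate all permutations of its nodes. Hence moves can bring the unordered pair of tokens to any pair of free tracks. The gate contains a pair of tracks on which the tokens can be exchanged, by a swap under G2 or by parking one token on the third neighbor under G1. Since moves are reversible, every ordered placement on free tracks can be reached.

Order the tracks outside $F$ so that each is adjacent to $F$ or to an earlier one. For each in turn, touch it with both tokens. Take its part up to the stage of the second touch as the leg of its left end, and declare it free after the next idle stage. Then touch every hub with both tokens.

Finally, treat the tracks outside $F$ in reverse order. For each, bring both tokens to the other free tracks, declare it non-free, and touch it with both tokens. Its part from the stage of the first touch onward is the leg of its right end. The number of stages used is bounded in terms of the numbers of tracks and hubs. ∎

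**Theorem 3 (Fourteen attack nodes).** For every $\beta$ there is $N_0(\beta)$ with the following property. Let $\mathcal G$ be an undirected topology with $N\ge N_0(\beta)$, and let $|\mathcal M|\le\beta$. Then there are a symmetric weighting and a set $\mathcal A\subseteq\mathcal V\setminus\mathcal M$ with $|\mathcal A|\le14$ that violate (2). If no two nodes of $\mathcal G$ have the same set of neighbors, they can be chosen so that $\Gamma(\mathcal M,\mathcal A)=\infty$.

*Proof.* See Appendix B. ∎

Theorems 2 and 3 show that the answer to Problem 2 is exactly $\alpha\le13$.

**Remark 2 (Growing budgets).** For every fixed $\alpha$, some undirected topologies have $\alpha$-robust sets of size $O(\log N)$. In the proof of Theorem 2, replace the cylinder by $n$ isolated nodes and use $\alpha+1$ listeners per set. Let $\mathcal F$ consist of the full set and $C_\alpha\log n$ random nonempty subsets. By a union bound, for large $C_\alpha$ we may assume that every nonempty set of at most $\alpha$ nodes meets some member of $\mathcal F$ exactly once. Each node of the support is now its own domain, so the support is such a set. This contradicts (4). Hence $N_0(\beta)$ grows at least exponentially.

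## V. Erdős–Rényi Networks

The experiments in [1] use directed Erdős–Rényi graphs with edge probability $1/4$. On large graphs of this kind, far fewer than fourteen attack nodes are needed.

**Proposition 1.** Fix an edge probability $p\in(0,1)$. With probability tending to one as $N\to\infty$, the directed Erdős–Rényi graph has the following property. For every $\mathcal M$ with $|\mathcal M|\le p^2N/4$ and any two distinct unmonitored nodes $a,b$, some weighting gives $\Gamma(\mathcal M,\{a,b\})=\infty$.

*Proof.* Split the nodes into two fixed halves. By the Chernoff and union bounds, with probability tending to one, for all $i\ne j$ each half contains at least $p^2N/3$ nodes $k$ with edges $i\to k\to j$.

Set $s_a=1$, $s_b=-1$, and $s=0$ on $\mathcal M$. Give the remaining nodes sign $+1$ in the first half and $-1$ in the second. For large $N$, every $j\ne a$ is reached from $a$ in two steps through a positive node. Likewise, every $j\neq b$ is reached from $b$ through a negative node. So $s$ is silent and $\{a,b\}$ sustains it. In the construction of Theorem 1, $x_i=u_i\neq0$ at every other unmonitored node, and Remark 1 applies. ∎

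## VI. Conclusion

This paper studied the Katz rank condition when only the topology and the positivity of the weights are known. On suitable undirected topologies of unbounded size, a bounded monitor set enforces the condition against thirteen attack nodes. Against fourteen, the required number of monitors tends to infinity along every growing sequence of connected undirected topologies. The constants obtained here are not of practical size. The optimal growth rate beyond the threshold, and the existence of a threshold for directed topologies, remain open.

## Appendix A. Results from Graph Minor Theory

Besides the theorems of Menger and Ramsey and Euler's formula, we use two published results.

The *shallow vortex grid* $\mathcal S_k$ is built from the cylindrical grid with rows $1,\dots,k$ and cyclically ordered columns $1,\dots,4k$. In each *block* of columns $4c+1,\dots,4c+4$, one adds the edges $(1,4c+1)(1,4c+3)$ and $(1,4c+2)(1,4c+4)$.

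The *torso* of a bag in a tree decomposition is the graph induced by the bag, with its intersection with each neighboring bag made into a clique.

**Proposition 2 ([12, Theorem 7]).** For every $k$ there is $g$ such that every graph without an $\mathcal S_k$ minor has a tree decomposition in which each torso has Euler genus at most $g$ after the deletion of at most $g$ nodes.

**Proposition 3 (Two paths theorem [13], [14]).** Let $s_1,s_2,t_1,t_2$ be distinct nodes of a graph $J$, called terminals. Suppose that $J$ has no disjoint paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$. Then there is a family of disjoint, pairwise nonadjacent sets $\Delta$ of non-terminals, each with $|\partial\Delta|\le3$, with the following property. The graph $J^*$ obtained by deleting each $\Delta$ and making $\partial\Delta$ a clique can be drawn without crossings in a disc, with $s_1,s_2,t_1,t_2$ on the boundary in this order.

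By passing to components, we may take each $\Delta$ to be connected.

## Appendix B. Proof of Theorem 3

Throughout, *bounded* means bounded in terms of $\beta$. We first treat graphs that contain a large shallow vortex grid. The induction follows the scheme of [15].

**Lemma 4.** If $k$ is large enough in terms of $\beta$ and $\mathcal G$ has an $\mathcal S_k$ minor, then a cheap signing exists.

*Proof.* Let $H$ consist of the first $2\beta+2$ rows of $\mathcal S_k$, without the edges between columns $4k$ and $1$.

A *frame* consists of a graph $J$, a set $X$ of at most $\beta$ of its nodes, and a partition of its nodes into possibly empty sets $B_p$, $p\in V(H)$. Call $p$ *intact* if $B_p$ is nonempty and misses $X$. We require:

- **F1)** If $p$ is intact, then $B_p$ is connected and is adjacent to $B_{p'}$ for each neighbor $p'$ of $p$ in $H$. Otherwise, each component of $J[B_p]$ meets $X$.
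- **F2)** All nodes of some column are intact.

We identify a row or column with the union of its sets. A neighbor of an intact node is intact unless its set meets $X$. So every row that misses $X$ is intact, and hence so is every such column.

If $|S|\le\beta$, some row misses $X\cup S$. All columns that miss $X\cup S$ therefore lie in one component $C_J(S)$ of $J-S$. Say that $S$ *shields* if $C_J(S)$ misses $X$. The set $X$ shields. Call the frame *tight* if no smaller set does.

*Restriction.* Let $S$ shield. Put $J'=J[C_J(S)\cup S]$, intersect each $B_p$ with $J'$, and replace $X$ by $S$. The result is a frame. Indeed, a component of a restricted $B_p$ that misses $S$ is a component of the original $B_p$ that misses $X$. So $p$ was intact, and all of $B_p$ survives together with its neighbors. A column that misses $X\cup S$ gives F2.

A set $S'$ that shields in the restriction also shields in $J$. To see this, note that $C_{J'}(S')$ lies in $C_J(S)$ and is thus a component of $J-S'$. It contains a column that misses $X\cup S\cup S'$, so it equals $C_J(S')$.

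*Every tight frame contains a fork with feet $X$.* We prove this by induction on the number of nodes plus edges. Let $t=|X|$.

Suppose first that some $S\ne X$ of size $t$ shields. The restriction to $S$ is smaller and tight, so it contains a fork with feet $S$. For $|S'|<t$, the set $C_J(S')$ meets both $X$ and $C_J(S)$, so it contains a path from $X$ to $S$. Menger's theorem gives $t$ disjoint paths from $X$ to $S$. They meet $S$ only at their last nodes, so they avoid $C_J(S)$. Adding them to the legs gives the required fork.

We may now assume that $X$ is the only shielding set of size at most $t$. Two operations then preserve tightness.

- *Contracting an edge inside some $B_p$ whose ends are not both in $X$.* A shielding set of size less than $t$ would lift to a shielding set of size at most $t$, hence to $X$. Both ends of the edge would then lie in $X$.
- *Deleting an edge $e$ whose removal preserves F1.* Suppose that $S'$ shields in $J-e$ and $|S'|<t$. It does not shield in $J$, so $e$ has an end $v\in C_{J-e}(S')$. Then $S'\cup\{v\}$ shields in $J$, although $v\notin X$.

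A fork in the smaller graph lifts to $J$, so we may assume that neither operation applies. Then every intact $B_p$ is a single node, and every edge of $J$ joins sets indexed by adjacent nodes of $H$.

At least $(k-\beta)/(\beta+1)$ consecutive blocks are intact. They form a copy $Q$ of a part of $H$, and only the first and last columns of $Q$ have neighbors outside $Q$. By tightness and Menger's theorem, there are $t$ disjoint paths from $X$ to $Q$. Each meets $Q$ only at its last node, which lies in one of these two columns.

Within margins of about $\beta$ blocks at the two ends of $Q$, extend these paths disjointly until they first reach the innermost margin column in a row other than 1 and 2. Menger's theorem allows this. If $t'\le\beta$ paths enter a margin, then fewer than $t'$ nodes must miss an entry row, a target row, and a column of the margin.

Choose the innermost margin columns to be multiples of four. Between them, the rows form a long strip without hubs, with stages running from column $4c$ to column $4c+4$. Rows 1 and 2 form a gate. With columns numbered $0,\dots,4$ in a stage, a swap is given by the paths

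$$(1,0),(1,1),(1,3),(2,3),(2,4)\qquad\text{and}\qquad(2,0),(2,1),(2,2),(1,2),(1,4).$$

Apply Lemma 3, discard the legs that are not needed, and attach the $t$ paths to the others. This completes the induction.

Since $\mathcal G$ is connected, the branch sets of an $H$ minor can be enlarged to partition $\mathcal V$. With $\mathcal M$ as the distinguished set, they form a frame. Its restriction to a smallest shielding set $X$ is tight. Lemma 2 now applies with $R=C_{\mathcal G}(X)$ and $Y=\emptyset$. ∎

*Proof of Theorem 3.* Suppose that $N$ is sufficiently large and that no cheap signing exists. Parts a)–e) derive a contradiction, and part f) deduces the theorem.

**a) The bags are bounded.** By Lemma 4, Proposition 2 applies with bounded $g$. Fix a bag $B$, and let $Z$ consist of $\mathcal M$ and the nodes deleted from its torso. Suppose that the torso minus $Z$ has $\nu$ nodes. It has at most $3\nu+3g$ edges, so at least $(\nu-6g)/7$ of its nodes have degree at most six. At least one seventh of these are pairwise nonadjacent.

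For each such $v$, take the component containing $v$ in $\mathcal G-Z-(B\setminus\{v\})$. The neighbors of any component of $\mathcal G-B$ form a clique of the torso. Hence the sets just defined are disjoint $Z$-cells, and Lemma 1 bounds $\nu$. After adding $\mathcal M$ to every bag, all bags have size at most a bounded number $w$.

**b) There is a long linked chain.** A *chain* is a sequence of connected sets $U_1\supsetneq\dots\supsetneq U_n$ in $\mathcal V\setminus\mathcal M$. Its *width* is $\max_j|\partial U_j|$, which is at least one.

For any bag $B$, the components of $\mathcal G-B$ are $B$-cells, so there are at most $2^w$ of them. Let $U$ be the largest. The bags meeting $U$ lie in one branch of the tree at $B$. If $B'$ is the first bag of that branch, then $\partial U\subseteq B'$. So $U\setminus B'$ is a union of components of $\mathcal G-B'$, the largest of which has at least $(|U|-w)/2^w$ nodes.

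Repeat with this component and $B'$. The process moves away from $B$, so it ends with the empty set. The distinct sets encountered form a chain of width at most $w$, whose length tends to infinity with $N$.

Call a chain *linked* if all $\partial U_j$ have the same size $q$ and $\mathcal G[\bar U_1\setminus U_n]$ contains $q$ disjoint paths from $\partial U_1$ to $\partial U_n$. To obtain one of a prescribed length $n$, divide a long chain of width $q$ into runs of length $n$. If a run admits $q$ such paths, it is linked, since each path meets each of its boundaries.

Otherwise, Menger's theorem gives each run a separator $S$ of size less than $q$. The component of $\mathcal G-S$ containing the last set of the run lies within its first set. These components form a chain of smaller width, shorter by a factor $n$. This can happen at most $w$ times. So there is a linked chain of any prescribed bounded length, with $q\le w$.

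**c) The chain contains a strip.** Each of the $q$ paths meets $\partial U_j$ exactly once. It lies outside $\bar U_j$ before that node and inside $U_j$ after it. For $j<j'$, it therefore meets the *slab* $\bar U_j\setminus U_{j'}$ in a single segment. Every node of the slab that is not an end of a segment lies in $U_j\setminus\bar U_{j'}$ and has all its neighbors in the slab.

Say that two of the paths are *joined* in a slab if the slab contains a path between them whose interior avoids all $q$ paths. Color each pair $j<j'$ by recording which segments are single nodes and which pairs of paths are joined. By Ramsey's theorem, pass to a long subchain in which all pairs have the same color. Keep every 175th set, and then discard the first. The slabs between consecutive remaining sets will be the stages.

Each path now either stays at one node or has at least 175 nodes in every stage. Paths of the second kind, cut at the first and last remaining boundaries, contain no monitor because they lie in the discarded set. There is at least one of them, since the connected set $U_j$ meets $\partial U_{j'}$.

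Let $T$ be a component of the graph formed by the paths of the second kind under the relation of being joined. Its members are the tracks. The hubs are the stationary nodes joined to a track. Remove the $q$ paths from the $j$-th slab, and let $O_j$ be the union of the remaining components that are adjacent to a track. This defines a strip with any prescribed bounded number of stages.

Let $R$ be the union of the sets $O_j$ and the interiors of the tracks. Then $R$ contains no monitor, and $\partial R$ consists of hubs and ends of tracks. By Lemmas 2 and 3,

$$\text{a gate with at most six tracks yields a cheap signing.} \tag{6}$$

This remains true after consecutive stages are merged, provided that enough stages remain.

**d) The graph $T$ is a path or a cycle.** Suppose that $T$ has at most six nodes. Let $V_+$ consist of $O_2$ and the second segments, and let $V_-$ consist of $O_4$ and the fourth segments. Together with the hubs as one-node legs, these sets form a fork. Lemma 2 applies with $Y$ equal to the set of ends of tracks.

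If $T$ has a node of degree at least three, then G1 gives a gate with four tracks, and (6) applies. So $T$ is a path or a cycle with $r\ge7$ nodes. Number them $1,\dots,r$ in order.

**e) Each stage contains a cell or a crossing.** Let $Z$ consist of the monitors and hubs. Fix a stage $j$, and let $\nu_i$ be the number of nodes in its segment of track $i$. If $T$ is a cycle, read indices modulo $r$. If $T$ is a path, put $\nu_i=0$ for nonexistent tracks. Summing over $1\le i\le r$ in the first case, and over $0\le i\le r+1$ in the second, shows that some $i$ satisfies

$$\nu_{\rm rim}:=\nu_{i-2}+\nu_{i+2}\ \le\ \tfrac23\,(\nu_{i-1}+\nu_i+\nu_{i+1})=:\tfrac23\,\nu_{\rm core}. \tag{7}$$

Call the existing segments among $i-1,i,i+1$ the *core*, and those among $i\pm2$ the *rim*. Together they form a *window* $a,\dots,b$ of two to five consecutive segments. Note that $\nu_{\rm core}\ge175$.

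Let $\ell_h$ and $\ell'_h$ be the left and right *ends* of segment $h$. Let $J$ be the subgraph induced by the window and the components of $O_j$ adjacent to the core, with the *virtual edges* $\ell_h\ell_{h+1}$ and $\ell'_h\ell'_{h+1}$ added for $a\le h<b$. Let $I$ be the set of nodes of $J$ that are not on the rim.

A node of $I$ that is not an end has all its $\mathcal G$-neighbors in $J$ or among the hubs. So a connected set of such nodes with at most six neighbors in $J$ is a $Z$-cell. Call it a *local cell*.

**Claim.** If there is no local cell, then $J$ has disjoint paths from $\ell_a$ to $\ell'_b$ and from $\ell_b$ to $\ell'_a$.

Suppose not. Apply Proposition 3 with terminals $\ell_a,\ell_b,\ell'_b,\ell'_a$. We first classify the deleted sets, and then bound a degree sum in $J^*$ from both sides.

*The deleted sets.* A path that meets $\Delta$ and has both endpoints outside $\Delta$ contains two nodes of $\partial\Delta$.

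Suppose that $\Delta$ contains a left end. The left virtual path shows that two nodes of $\partial\Delta$ are left ends. Hence $\Delta$ contains no right end. Each segment whose left end lies in $\Delta$ contains a further node of $\partial\Delta$, so there is exactly one such segment. Each rim segment then contains at most one node of $\partial\Delta$ and thus misses $\Delta$. Any component of $\Delta$ minus its end would be a local cell. Therefore $\Delta$ is a single end, with at most one neighbor that is not an end. Right ends are symmetric.

Suppose that $\Delta$ contains no end. Since it is not a local cell, it meets a rim segment, which then contains two nodes of $\partial\Delta$. So $\partial\Delta$ has at most one node in $I$, and $\Delta$ misses the core.

The core has at most six ends. Consequently, the set $I^*=I\cap V(J^*)$ satisfies

$$|I^*|\ge\nu_{\rm core}-6. \tag{8}$$

*Upper bound.* The surviving nodes of a rim segment $P$ form a path $P^*$ in $J^*$ between two terminals that are consecutive on the boundary of the disc. Since $J-V(P)$ is connected, so is $J^*-V(P^*)$. The latter graph therefore lies on one side of $P^*$.

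Delete all edges between rim nodes except those of the paths $P^*$. Contract each rim node without a neighbor in $I^*$ into a neighbor on its path, and discard a path that has no neighbor in $I^*$ at all. On the empty side of each remaining rim path, add a node adjacent to all nodes of that path.

Let $\mu$ be the number of remaining rim nodes, and let $m$ be the number of edges incident with $I^*$. The resulting simple planar graph has at most $|I^*|+\mu+2$ nodes and at least $m+2\mu-2$ edges. Euler's formula gives $m\le3|I^*|+\mu+2$. At least $\mu$ of these $m$ edges have only one endpoint in $I^*$, so

$$\sum_{v\in I^*}\deg_{J^*}v\ \le\ 2m-\mu\ \le\ 6|I^*|+\mu+4. \tag{9}$$

*Lower bound.* Let $v\in I^*$ not be an end. In the subgraph of $J$ induced by $v$ and the deleted non-end nodes of $I$, take the component containing $v$. It is not a local cell, so it has at least seven neighbors in $J$. Each of them is one of the following:

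1. a neighbor of $v$ in $J^*$;
2. a deleted rim node in a set $\Delta$ with $v\in\partial\Delta$;
3. a deleted end adjacent to $v$.

By the classification above, a node of type 2 or 3 occurs for only one $v$. There are at most $\nu_{\rm rim}-\mu$ nodes of type 2 and at most six of type 3. Summing over $v$ and using (9) gives

$$7(|I^*|-6)\le(6|I^*|+\mu+4)+(\nu_{\rm rim}-\mu)+6.$$

Thus $|I^*|\le\nu_{\rm rim}+52$. With (7) and (8), this yields $\nu_{\rm core}\le\frac23\nu_{\rm core}+58$, that is, $\nu_{\rm core}\le174$. This contradiction proves the claim.

Local cells in different stages are disjoint. By Lemma 1, only boundedly many stages contain one. So the paths of the claim exist, with one fixed window $F$, in as many stages as we need.

It remains to remove the virtual edges. Since $T$ has no triangle, each component of $O_{j\pm1}$ is adjacent to at most two tracks. Connectors for different edges of $T$ therefore have disjoint interiors. In stages $j-1$ and $j+1$, contract each window segment to a node and each connector between consecutive window tracks to an edge. This produces the virtual edges. The paths of the claim then lift to a swap over the three stages $j-1,j,j+1$.

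Merge consecutive stages so that each merged stage contains such a triple, and extend the swaps along tracks $a$ and $b$. Now $F$ is a gate with at most five tracks, and (6) gives a contradiction.

**f) Conclusion.** A cheap signing therefore exists when $N$ is large enough. Let $\mathcal A$ consist of its exposed nodes and one node from each of its two domains. Then $|\mathcal A|\le14$ and $\mathcal A\cap\mathcal M=\emptyset$. Theorem 1 gives a symmetric weighting that violates (2).

Suppose that the steady state $x$ constructed there is zero. Then $u=\zeta$ is supported on $\mathcal A$, so both domains are single nodes. By (3), no node is one-sided, so these two nodes have the same neighbors. If $\mathcal G$ has no such pair, then $x\ne0$, and $\Gamma(\mathcal M,\mathcal A)=\infty$ by Remark 1. ∎
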